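\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fd}{\mathbf{d}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}

\title{Exact second-order identifiability with unknown intervention targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

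\begin{document}

\begin{abstract}
A linear structural equation model on a directed acyclic graph can be recovered from its covariance matrices in several contexts. Ouyang, Wang and Seigal proved this for an observational context together with known perfect interventions that give each variable its own intervention pattern. We replace their sufficient condition by a necessary and sufficient one. It applies when the targets are unknown or partly known, when no context is observational, and when the noise variances change arbitrarily between contexts. It holds at every parameter value, with no faithfulness or genericity assumption. As a consequence, their bound of $\lceil\log_2p\rceil$ interventions for $p$ variables remains true for unknown targets, provided that interventions change the variances of their targets. We also describe all models that fit the data, give an algorithm that finds one and decides identifiability in $O(kp^3)$ operations for $k$ contexts, and extend the criterion to nonlinear models.
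\end{abstract}

\maketitle

\section{Introduction}

Causal discovery asks which variables of a system act directly on which others, and how strongly. The question is usually posed for a structural equation model on a directed acyclic graph (DAG)~\cite{Pea09}. In the linear case, a single covariance matrix is compatible with every ordering of the variables. Interventions supply further covariance matrices, and one wants to know when these single out one model.

Ouyang, Wang and Seigal~\cite[Theorem 2.6]{OWS26} gave an answer that holds for every DAG and all edge weights. They assume an observational context, perfect interventions at known targets, and noise variances that stay fixed away from the targets. If no two variables are targeted in exactly the same contexts, then the model is identifiable. In particular, $\lceil\log_2p\rceil$ intervention contexts are enough for $p$ variables.

These assumptions can be hard to secure. Drugs and gene edits act on variables other than the intended ones~\cite{EM07,SWU20}, and noise levels may differ between experiments. Such noise shifts are named as a direction for future work in~\cite{OWS26}.

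In this paper, we drop all three assumptions and determine exactly when the model is identifiable. The only obstruction is a single \emph{reversible} edge (Theorem~\ref{thm:main}). The criterion shows that ignorance of the targets matters in just one place: at edges that leave a root. It allows arbitrary prior knowledge about the interventions on each variable, so known, partly known and unknown targets are instances of one statement.

The criterion gives two sharp counts. If interventions are known to change the variances of their targets, the bound $\lceil\log_2p\rceil$ holds without knowing any target (Corollary~\ref{cor:log}). If the analyst knows nothing at all about the contexts, then $k$ contexts with such interventions can handle $\binom{k}{\lfloor k/2\rfloor+1}$ variables and no more (Corollary~\ref{cor:blind}).

The proof in~\cite{OWS26} stacks the precision matrices into a tensor, subtracts the terms that belong to the known targets, and applies Kruskal's theorem~\cite{Kru77} to the $p$ terms that remain. With unknown targets we must work with up to $2p$ terms in a $p\times p\times k$ tensor, which is outside Kruskal's range for small $k$. We use acyclicity instead. We show that a node whose slice of the tensor looks like that of a sink can be turned into a sink, in every model that fits the data, by two kinds of elementary move.

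Section~\ref{sec:setup} states the results and compares them with earlier work. Section~\ref{sec:tensor} introduces the tensor and the moves, and Section~\ref{sec:ident} proves the identifiability results. Section~\ref{sec:sink} turns the proof into a test on regression coefficients, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:nonlinear} treats nonlinear models.

\section{Setup and main results}\label{sec:setup}

\subsection{Graphs and structural equation models}

A matrix $\Lambda\in\RR^{p\times p}$ defines a graph on $[p]=\{1,\dots,p\}$, with an edge $a\to c$ when $\Lambda_{ca}\ne0$. We assume this graph is a DAG. We write $\pa(i)$ and $\ch(i)$ for the parents and children of $i$. A \emph{root} has no parents and a \emph{sink} has no children. A \emph{causal order} lists the nodes with parents before children. The linear structural equation model with adjacency matrix $\Lambda$ is $\mathbf x=\Lambda\mathbf x+\boldsymbol\epsilon$, where the entries of $\boldsymbol\epsilon$ are uncorrelated.

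\subsection{Interventions}

A perfect intervention deletes the edges into its target and replaces the noise there. A noise shift changes a noise variance and keeps the edges. We allow both in every context.

\begin{definition}
A \emph{model} on $k$ contexts is a triple $M=(\Lambda,B,\omega)$. Here $\Lambda$ is the adjacency matrix of a DAG, $B\in\{0,1\}^{p\times k}$ has nonzero rows $\fb_1,\dots,\fb_p$, and $\omega\in\RR_{>0}^{p\times k}$. In context $j$,
\[
x_i=B_{ij}\sum_{a=1}^p\Lambda_{ia}x_a+\epsilon_{ij},\qquad \operatorname{Var}(\epsilon_{ij})=1/\omega_{ij},
\]
with $\epsilon_{1j},\dots,\epsilon_{pj}$ uncorrelated. The covariance matrix in context $j$ is $\Sigma_j$. Two models are \emph{equivalent} if they have the same $\Sigma_1,\dots,\Sigma_k$.
\end{definition}

As in~\cite{OWS26}, we call $\fb_i$ the \emph{intervention pattern} of $i$, and $i$ is a \emph{target} in context $j$ when $B_{ij}=0$. Patterns are required to be nonzero because the data say nothing about the parents of a node that is always a target. We set
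\[
N_i=\{j:B_{ij}=1\},\qquad \fw_i=(B_{i1}\omega_{i1},\dots,B_{ik}\omega_{ik}),
\]
and call $\fw_i$ the \emph{weighted pattern}. We write $\fw\parallel\fw'$ if one vector is a positive multiple of the other. A model is \emph{shift-free} if $\fw_i\parallel\fb_i$ for all $i$.

\begin{definition}
\emph{Prior knowledge} is a choice of sets $W_1,\dots,W_p\subseteq\RR_{\ge0}^k\setminus\{0\}$, each closed under positive scaling. A model is \emph{admissible} if $\fw_i\in W_i$ for all $i$. A parameter of an admissible model is \emph{identifiable} if it takes the same value in all equivalent admissible models.
\end{definition}

The setting of~\cite{OWS26} has $W_i=\RR_{>0}\,\fb_i$ and $1\in N_i$ for all $i$. At the other extreme, \emph{no prior knowledge} means $W_i=\RR_{\ge0}^k\setminus\{0\}$. The sets $W_i$ may depend on $\Sigma_1,\dots,\Sigma_k$, since these matrices are common to all the models being compared.

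\subsection{Identifiability}

\begin{definition}\label{def:rev}
An edge $a\to c$ of an admissible model is \emph{reversible} if all of the following hold:
\begin{enumerate}[(R1)]
\item it is the only directed path from $a$ to $c$;
\item $a$ is a root, or $\fb_a=\fb_c$;
\item the ratio $\omega_{aj}/\omega_{cj}$ is the same for all $j\in N_c$;
\item $\fw_c\in W_a$.
\end{enumerate}
\end{definition}

\begin{theorem}[Exact identifiability]\label{thm:main}
Fix any prior knowledge and any admissible model. The adjacency matrix $\Lambda$ is identifiable if and only if no edge is reversible. In that case the set of causal orders, all noise variances, and the intervention patterns of all non-roots are identifiable too.
\end{theorem}

The theorem follows from a description of the whole equivalence class. Section~\ref{sec:tensor} defines two \emph{moves} that preserve the covariance matrices. A \emph{root move} changes the intervention pattern of a root. A \emph{reversal} turns around an edge $a\to c$ that satisfies (R1) and has $\fw_a\parallel\fw_c$.

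\begin{theorem}[Equivalent models]\label{thm:moves}
Two admissible models are equivalent if and only if one is obtained from the other by a sequence of moves in which every model is admissible.
\end{theorem}

Our first consequence removes the need to know the targets in~\cite[Theorem 2.6 and Corollary 2.7]{OWS26}. In each context, we let any subset of the targets be \emph{declared} to the analyst. Declaring all of them recovers the results of~\cite{OWS26}, and declaring none is allowed.

\begin{corollary}\label{cor:log}
Consider the class of shift-free models in which context $1$ has no targets, the declared targets are targets, and every undeclared target $i$ of a context $j$ satisfies
\begin{equation}\label{eq:visible}
(\Sigma_j)_{ii}\ne(\Sigma_1)_{ii}.
\end{equation}
A model has identifiable $\Lambda$ and $B$ within this class if and only if $\fb_a\ne\fb_c$ for every edge $a\to c$ that satisfies (R1). In particular, pairwise distinct patterns suffice. Hence $\lceil\log_2p\rceil$ intervention contexts suffice for all DAGs, and fewer do not.
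\end{corollary}

Corollary~\ref{cor:log} restricts the competing models as well as the true one. The next result places no restriction on the competitors. Call a shift-free model \emph{active} if interventions on roots change their variances, that is, $\omega_{aj}\ne\omega_{a\ell}$ whenever $a$ is a root, $j\in N_a$ and $\ell\notin N_a$.

\begin{corollary}\label{cor:blind}
Assume no prior knowledge, let $p\ge2$, and fix $B$. All active shift-free models with pattern matrix $B$ have identifiable $\Lambda$ if and only if
\begin{equation}\label{eq:design}
N_a\cap N_c\ne\emptyset\quad\text{and}\quad N_c\not\subseteq N_a\qquad\text{for all }a\ne c.
\end{equation}
Such a matrix $B$ exists if and only if $p\le\binom{k}{\lfloor k/2\rfloor+1}$. The least number of contexts is therefore $\log_2p+\frac12\log_2\log_2p+O(1)$.
\end{corollary}

For $p=10$ this is five contexts, the same total as in~\cite{OWS26}. For $p=400$ it is eleven instead of ten. Both theorems and both corollaries are proved in Section~\ref{sec:ident}.

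\begin{example}
Condition~\eqref{eq:visible} cannot simply be deleted. Let $x_1=\epsilon_1$ and $x_2=x_1+\epsilon_2$, with unit noise variances, and in a second context intervene on $x_2$ with variance $2$. Then
\[
\Sigma_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}1&0\\0&2\end{pmatrix}.
\]
The same matrices arise when $x_2$ is a root of variance $2$, $x_1=\frac12x_2+\tilde\epsilon_1$ with noise variance $\frac12$, and the second context intervenes on $x_1$ with variance $1$. Both models are shift-free and have distinct patterns.
\end{example}

\begin{example}\label{ex:unfaithful}
Let $x_1=\epsilon_1$, $x_2=x_1+\epsilon_2$ and $x_3=x_2-x_1+\epsilon_3$, with unit noise variances. Intervene on $x_1$ in context $2$ and on $x_2$ in context $3$, each time with variance $2$. The two paths from $x_1$ to $x_3$ cancel, and the intervention on $x_2$ leaves its variance unchanged. Still, $\Lambda$ is identifiable with no prior knowledge: $1\to3$ fails (R1), $2\to3$ fails (R2), and $1\to2$ fails (R3).
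\end{example}

\subsection{Algorithmic overview}

Regress a variable on all the others, separately in each context. For a sink, the coefficient vectors take at most one nonzero value. Our algorithm picks any variable that passes this test and is compatible with the prior knowledge, deletes it, and repeats. A variable can pass without being a sink of the true DAG. Even so, the algorithm never has to backtrack, and it always ends with a model that fits the data (Proposition~\ref{prop:alg}). When $\Lambda$ is not identifiable, we can still find its identifiable rows in polynomial time (Proposition~\ref{prop:rows}).

\subsection{Related work}

The closest result is~\cite{OWS26}. Logarithmic bounds go back to Eberhardt, Glymour and Scheines~\cite{EGS05}, and Hauser and B\"uhlmann~\cite{HB12} describe interventional Markov equivalence. Both take the targets as known and rely on faithfulness for recovery. Mazaheri, Zhang and Uhler~\cite{MZU26} work under a relaxed, interventional form of faithfulness. Hyttinen, Eberhardt and Hoyer~\cite{HEH12} identify linear models without faithfulness, from known interventions that separate every ordered pair of variables. They allow cycles and confounders, which we do not.

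For unknown targets, Squires, Wang and Uhler~\cite{SWU20} recover an interventional Markov equivalence class. They assume that an intervention changes the conditional distribution of its target given every subset of the other variables. This fails in Example~\ref{ex:unfaithful} with centered Gaussian noise. Markov equivalence under unknown interventions is characterized in~\cite{JKSB20,MC23}, and is linked to data through faithfulness assumptions. Jiang and Aragam~\cite{JA23} observed that unknown interventions can leave an edge unoriented when it joins a root to a node with no other parent. This anticipates the role of roots in (R2).

Xu, Taeb, K\"u\c{c}\"ukyavuz and Shojaie~\cite{XTKS26} fit the shift-free model with unknown targets by mixed-integer programming. They encode prior knowledge by a list of patterns for each node, as we do. Lee, Jin and Aragam~\cite{LJA26} use logarithmically many unknown interventions in the harder setting of latent variables. They need an observational context, interventions that set their targets to zero and separate every ordered pair, and two noise scales.

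Noise shifts alone are studied in~\cite{RHPM15,GTHB22}. There, variances that change in proportion are a known obstruction, and (R3) is the form this obstruction takes here.

We borrow several tools. Theorem~\ref{thm:moves} is in the spirit of Chickering's covered edge reversals~\cite{Chi95}, although our moves act on parameters and can change the skeleton. The reversal is the classical arc reversal~\cite{Sha86,SK89}. The edges that satisfy (R1) form the transitive reduction, which is used for interventional learning in~\cite{KSB17}. Peeling sinks from a precision matrix appears in~\cite{GH18}, and invariance of regressions across contexts in~\cite{PBM16,GSKZ17}. The use of a dual basis in Lemma~\ref{lem:rigid} follows the root test of~\cite[Lemma 5.2]{OWS26}.

To our knowledge, no earlier work gives a necessary and sufficient condition for unknown perfect interventions that is valid at every parameter value.

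\section{The unreduced precision tensor}\label{sec:tensor}

Let $\fe_i$ be the $i$-th standard basis vector and let $\fv_i$ be row $i$ of $I-\Lambda$. Put $\fv_{ij}=\fv_i$ for $j\in N_i$ and $\fv_{ij}=\fe_i$ otherwise. In context $j$ we have $\langle\fv_{ij},\mathbf x\rangle=\epsilon_{ij}$, so
\begin{equation}\label{eq:theta}
\Theta_j:=\Sigma_j^{-1}=\sum_{i=1}^p\omega_{ij}\,\fv_{ij}^{\otimes2}.
\end{equation}
Stacking these matrices gives the $p\times p\times k$ tensor
\[
T=\sum_{i=1}^p\fv_i\otimes\fv_i\otimes\fw_i+\sum_{i=1}^p\fe_i\otimes\fe_i\otimes\fd_i,
\qquad(\fd_i)_j=(1-B_{ij})\,\omega_{ij}.
\]
In the shift-free case, the first sum is the precision tensor of~\cite{OWS26}. We observe only the total. By~\eqref{eq:theta}, column $j$ of the slice $T(s,:,:)$ is
\begin{equation}\label{eq:slice}
\Theta_j\fe_s=\omega_{sj}\fv_{sj}-\sum_{c\in\ch(s)}\Lambda_{cs}(\fw_c)_j\,\fv_c.
\end{equation}

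Once an order is fixed, little freedom is left.

\begin{lemma}\label{lem:order}
Equivalent models with a common causal order have the same $\Lambda$, the same $\omega$, and the same patterns at non-roots.
\end{lemma}

\begin{proof}
In that order, the matrix with rows $\fv_{1j},\dots,\fv_{pj}$ is triangular with unit diagonal. Uniqueness of the LDL decomposition determines all $\fv_{ij}$ and $\omega_{ij}$ from~\eqref{eq:theta}. Since $N_i\ne\emptyset$, node $i$ is a root exactly when $\fv_{ij}=\fe_i$ for all $j$. Otherwise $N_i=\{j:\fv_{ij}\ne\fe_i\}$, and $\fv_i=\fv_{ij}$ for any $j$ in this set.
\end{proof}

We now define the moves. A \emph{root move} replaces the pattern of a root $a$ by another nonzero pattern, keeping $\Lambda$ and $\omega$. It preserves~\eqref{eq:theta}, because $\fv_a=\fe_a$.

For a \emph{reversal}, let $a\to c$ satisfy (R1), and suppose $\fw_a=\rho\,\fw_c$ with $\rho>0$. Then $N_a=N_c$. Put $\lambda=\Lambda_{ca}$ and $\tau=\rho+\lambda^2$, and set
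\begin{equation}\label{eq:reverse}
\tilde\fv_a=\frac{\rho\fv_a-\lambda\fv_c}{\tau},\qquad
\tilde\fv_c=\fv_c+\lambda\fv_a,\qquad
\tilde\omega_{aj}=\tau\omega_{cj},\qquad
\tilde\omega_{cj}=\frac{\rho}{\tau}\omega_{cj}\qquad(j\in N_c).
\end{equation}
All other parameters, including $B$, stay the same.

\begin{lemma}\label{lem:reversal}
A reversal yields an equivalent model that contains the edge $c\to a$, and it preserves admissibility. If $a$ immediately precedes $c$ in a causal order, then exchanging them gives a causal order of the new model.
\end{lemma}

\begin{proof}
By (R1), such an order exists: list the ancestors of $c$ other than $a$, then $a$ and $c$, then the remaining nodes. Fix any such order. In positions $(a,c)$, the vector $\tilde\fv_c$ has entries $(0,1)$ and $\tilde\fv_a$ has entries $(1,-\lambda/\tau)$. Their other nonzero entries are at nodes before $a$. So the new graph is a DAG, the exchanged order is causal, and $c\to a$ is an edge.

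Expanding gives
\[
\tau\,\tilde\fv_a^{\otimes2}+\frac\rho\tau\,\tilde\fv_c^{\otimes2}=\rho\,\fv_a^{\otimes2}+\fv_c^{\otimes2}.
\]
Multiplying by $\omega_{cj}$ shows that $\Theta_j$ is unchanged for $j\in N_c$. For $j\notin N_c$, both nodes are targets and no term of~\eqref{eq:theta} changes. Finally, $\fw_a$ and $\fw_c$ are only rescaled.
\end{proof}

If $S$ is an initial segment of a causal order, the equations of the nodes in $S$ form a model on $S$. We call it the \emph{restriction} to $S$. It has the same weighted patterns, and its precision matrices are $\Theta_j^S=((\Sigma_j)_{S,S})^{-1}$.

\section{Identifiability of the decomposition}\label{sec:ident}

We begin by naming the nodes whose slice has the shape of the slice of a sink.

\begin{definition}\label{def:removable}
A node $s$ is \emph{removable with weight} $\fw\in W_s$ if there is a vector $\fu$ with $\fu_s=1$ such that
\[
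\Theta_j\fe_s=w_j\fu\quad\text{when }w_j>0,\qquad
\Theta_j\fe_s\in\RR\fe_s\quad\text{when }w_j=0,
\]
where $\fw=(w_1,\dots,w_k)$. It is \emph{removable in} $S$ if this holds, for some weight, with $\Theta_j^S$ in place of $\Theta_j$.
\end{definition}

Removability depends only on the data and the prior knowledge. By~\eqref{eq:slice}, a sink $s$ of an admissible model is removable with weight $\fw_s$. The key step is that removability constrains every model that fits the data.

\begin{lemma}\label{lem:rigid}
Let $s$ be removable with weight $\fw$, and let $N$ be the support of $\fw$. In every model with tensor $T$:
\begin{enumerate}[(i)]
\item each child $c$ of $s$ has $\fw_c\parallel\fw$;
\item the ratio $\omega_{sj}/w_j$ is the same for all $j\in N$;
\item $s$ is a root, or $N_s=N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ff_1,\dots,\ff_p$ be the columns of $(I-\Lambda)^{-1}$, so that $\langle\ff_a,\fv_i\rangle=\delta_{ai}$. In a causal order, $(I-\Lambda)^{-1}$ is lower triangular with unit diagonal. Hence $\langle\ff_s,\fe_s\rangle=1$, and $\langle\ff_c,\fe_s\rangle=0$ for $c\in\ch(s)$. Whether $\fv_{sj}$ is $\fv_s$ or $\fe_s$, equation~\eqref{eq:slice} therefore gives
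\begin{equation}\label{eq:dual}
\langle\ff_s,\Theta_j\fe_s\rangle=\omega_{sj},\qquad
\langle\ff_c,\Theta_j\fe_s\rangle=-\Lambda_{cs}(\fw_c)_j\quad\text{for }c\in\ch(s).
\end{equation}
Removability gives $\langle\ff_c,\Theta_j\fe_s\rangle=\langle\ff_c,\fu\rangle w_j$ for all $j$, where both sides vanish for $j\notin N$. Thus
\[
-\Lambda_{cs}\fw_c=\langle\ff_c,\fu\rangle\,\fw.
\]
The left side is nonzero, and $\fw_c$ and $\fw$ are nonnegative. This proves (i). For $j\in N$, the first equation in~\eqref{eq:dual} reads $\omega_{sj}=\langle\ff_s,\fu\rangle w_j$, which proves (ii).

Substitute these identities into~\eqref{eq:slice}. For $j\in N$, dividing by $w_j$ gives
\[
\langle\ff_s,\fu\rangle\,\fv_{sj}=\fu-\sum_{c\in\ch(s)}\langle\ff_c,\fu\rangle\,\fv_c.
\]
Since $\langle\ff_s,\fu\rangle>0$, the vector $\fv_{sj}$ is the same for all $j\in N$. For $j\notin N$, the sum in~\eqref{eq:slice} vanishes by (i), so $\fv_{sj}=\fe_s$. If $s$ is not a root, then $N_s=\{j:\fv_{sj}\ne\fe_s\}$. We have shown that this set is empty or equal to $N$, and $N_s$ is not empty.
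\end{proof}

\begin{lemma}\label{lem:sink}
Let $M$ be admissible, let $S$ be an initial segment of a causal order $\pi$ of $M$, and let $s$ be removable in $S$. Form $\tilde\pi$ from $\pi$ by shifting $s$ to the end of $S$. Then a sequence of moves through admissible models takes $M$ to a model with causal order $\tilde\pi$, without changing the parameters of nodes outside $S$.
\end{lemma}

\begin{proof}
Let $\fw$ be a weight with which $s$ is removable in $S$, and let $N$ be its support. Apply Lemma~\ref{lem:rigid} to the restriction to $S$. If $s$ is a root, make the root move that sets $N_s=N$. Otherwise $N_s=N$ already, by (iii). Now $\fw_s\parallel\fw$ by (ii), so the model is admissible.

Suppose $s$ is not last in $S$, and let $c$ be the next node. If $s\to c$ is not an edge, exchange $s$ and $c$ in the order and keep the model. If it is an edge, it satisfies (R1), because the two nodes are consecutive. Also $\fw_c\parallel\fw\parallel\fw_s$ by (i). So we may reverse the edge, which exchanges $s$ and $c$ by Lemma~\ref{lem:reversal}.

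After either step, the model is admissible, $S$ is an initial segment, the matrices $\Theta_j^S$ are unchanged, and $\fw_s\parallel\fw$. Hence Lemma~\ref{lem:rigid} applies to the new restriction, and we repeat until $s$ is last in $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moves}]
We saw in Section~\ref{sec:tensor} that moves preserve the covariance matrices. Conversely, let $M$ and $M'$ be equivalent and admissible, and let $\pi'$ be a causal order of $M'$. Suppose we have moved $M$ to a model with a causal order that agrees with $\pi'$ after position $m$. For $m=p$ this holds at the start.

The first $m$ nodes of the two orders form the same set $S$. The node $\pi'_m$ is a sink of the restriction of $M'$ to $S$, so it is removable in $S$. Lemma~\ref{lem:sink} brings it to position $m$. By downward induction, we reach a model with causal order $\pi'$.

By Lemma~\ref{lem:order}, this model differs from $M'$ only in the patterns of roots. We change these one at a time. Admissibility is a condition on each node separately, so it is preserved.
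\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $a\to c$ is reversible. If $\fb_a\ne\fb_c$, then $a$ is a root by (R2), and we make the root move that gives it the pattern $\fb_c$. Now $\fw_a\parallel\fw_c$ by (R3), and the model is admissible by (R4). By (R1) and Lemma~\ref{lem:reversal}, some equivalent admissible model contains $c\to a$. So $\Lambda$ is not identifiable.

Suppose instead that $\Lambda$ is not identifiable. Theorem~\ref{thm:moves} gives a sequence of moves through admissible models that changes $\Lambda$. It must contain a reversal. Let $a\to c$ be the first edge reversed. The earlier moves are root moves, so they preserve $\Lambda$, $\omega$ and the patterns of non-roots. In particular, they preserve $\fw_c$, and $a\to c$ satisfies (R1) in the original model. Just before the reversal, the weighted pattern of $a$ lies in $W_a$ and is a positive multiple of $\fw_c$. This gives (R3) and (R4). It also gives (R2), since the pattern of $a$ has not changed unless $a$ is a root.

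The last assertion follows from Lemma~\ref{lem:order}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $D_i\subseteq\{2,\dots,k\}$ be the set of contexts in which $i$ is a declared target, and let
\[
L_i=\{j\notin D_i:(\Sigma_j)_{ii}=(\Sigma_1)_{ii}\}.
\]
Call $N$ \emph{allowed for} $i$ if $L_i\subseteq N\subseteq[k]\setminus D_i$. Let $W_i$ consist of the positive multiples of indicator vectors of allowed sets. Among models with the given covariance matrices, the admissible ones are exactly those in the class.

Since $1\in L_i$, the only allowed set on which the variance of $x_i$ is constant is $L_i$. Hence every root $a$ of an admissible model has $N_a=L_a$.

Let $a\to c$ be reversible, with $a$ a root. By (R4), the set $N_c$ is allowed for $a$. By (R3) and shift-freeness, the variance $1/\omega_{aj}$ of $x_a$ is constant on $N_c$. So $N_c=L_a=N_a$. Together with (R2), this shows that every reversible edge has $\fb_a=\fb_c$. Conversely, $\fb_a=\fb_c$ implies (R2)--(R4) in an admissible shift-free model.

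Theorem~\ref{thm:main} now gives the criterion for $\Lambda$. When it holds, $B$ is identifiable too, since we have determined the patterns of the roots. Finally, there are $2^{k-1}$ patterns with first entry $1$. If $2^{k-1}\ge p$, the patterns can be chosen distinct. Otherwise two nodes share a pattern, and the DAG whose only edge joins them is not identifiable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
Assume~\eqref{eq:design}. The patterns are distinct, so (R2) can hold for $a\to c$ only if $a$ is a root. The set $N_c$ meets both $N_a$ and its complement. In an active shift-free model, $\omega_{aj}$ is then not constant on $N_c$, while $\omega_{cj}$ is. So (R3) fails, and no edge is reversible.

If~\eqref{eq:design} fails for $a,c$, take the DAG whose only edge is $a\to c$. Put $\omega_{ij}=1$ for $j\in N_i$ and $\omega_{ij}=2$ otherwise. This model is active and shift-free, and its edge is reversible.

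Milner's theorem~\cite{Mil68} states that a family of pairwise intersecting subsets of $[k]$, none containing another, has at most $\binom{k}{\lfloor k/2\rfloor+1}$ members. The subsets of size $\lfloor k/2\rfloor+1$ attain this bound. The bound has order $2^k/\sqrt k$, which gives the asymptotic formula.
\end{proof}

\section{Tensor-based sink selection}\label{sec:sink}

In this section and the next, we fix covariance matrices that come from an admissible model. An order is \emph{feasible} if it is a causal order of some admissible model with these covariance matrices. A set is \emph{feasible} if it is an initial segment of a feasible order. By Lemma~\ref{lem:sink}, the nodes removable in a feasible set $S$ are exactly those that can come last in $S$ in such an order.

For $s\in S$, let $\beta_j(s,S)\in\RR^p$ be the vector of coefficients in the linear regression of $x_s$ on the other variables of $S$ in context $j$, padded with zeros. On the coordinates in $S$,
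\[
\Theta_j^S\fe_s=(\Theta_j^S)_{ss}\,\bigl(\fe_s-\beta_j(s,S)\bigr).
\]
If $S$ is an initial segment of a causal order of a model and ends in $s$, then~\eqref{eq:slice} gives
\begin{equation}\label{eq:read}
\beta_j(s,S)=B_{sj}\Lambda_{s,:},\qquad(\Theta_j^S)_{ss}=\omega_{sj}.
\end{equation}

\begin{lemma}\label{lem:test}
Let $S$ be feasible, let $s\in S$, and put $J=\{j:\beta_j(s,S)\ne0\}$. If $J=\emptyset$, then $s$ is removable in $S$. Otherwise, $s$ is removable in $S$ if and only if the vectors $\beta_j(s,S)$ for $j\in J$ coincide and $W_s$ contains the vector with entries $(\Theta_j^S)_{ss}$ on $J$ and zeros elsewhere.
\end{lemma}

\begin{proof}
For $J\ne\emptyset$ this restates Definition~\ref{def:removable}. For $J=\emptyset$, apply~\eqref{eq:dual} to the restriction of an admissible model to $S$. A child $c$ of $s$ would have $\Lambda_{cs}\fw_c=0$. So $s$ is a sink of the restriction.
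\end{proof}

Feasible sets also tell us which parts of $\Lambda$ are identifiable when the whole matrix is not.

\begin{lemma}\label{lem:hull}
Let $S$ and $S'$ be feasible sets.
\begin{enumerate}[(i)]
\item The set $S\cap S'$ is feasible.
\item If $S'\subsetneq S$, then some node of $S\setminus S'$ is removable in $S$.
\item If $i\in S\subseteq S'$ and $i$ is removable in $S'$, then $i$ is removable in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a feasible order $\pi$ that begins with $S'$. For (iii), choose it with $i$ last in $S'$. Take a feasible order $\pi'$ that begins with $S$, and run the induction in the proof of Theorem~\ref{thm:moves} from $\pi$ until $m=|S|$. Each step preserves the relative order of the remaining nodes. We obtain a feasible order that begins with $S$, listed as in $\pi$. All three claims follow.
\end{proof}

By (i), each nonempty $A\subseteq[p]$ lies in a smallest feasible set $\overline A$. By (ii), this is the only feasible set containing $A$ in which no node outside $A$ is removable. So we find $\overline A$ by starting from $[p]$ and deleting removable nodes outside $A$ for as long as possible. Write $S_i=\overline{\{i\}}$ and $S_{ic}=\overline{\{i,c\}}$.

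\begin{proposition}\label{prop:rows}
Row $i$ of $\Lambda$ is identifiable if and only if $\beta_j(i,S_{ic})=\beta_j(i,S_i)$ for all $j$ and all $c$ such that $i$ is removable in $S_{ic}$. This can be checked with polynomially many arithmetic operations and membership tests in $W_1,\dots,W_p$.
\end{proposition}

\begin{proof}
Call $S$ an \emph{$i$-set} if it is feasible and $i$ is removable in it. The set $S_i$ is the smallest $i$-set. By~\eqref{eq:read}, the possible values of row $i$ are those read off from the vectors $\beta_j(i,S)$, as $S$ ranges over the $i$-sets.

If the row is identifiable, it is supported on $S_i$. Then, for every $i$-set $S$, each $\beta_j(i,S)$ is supported on $S_i$ and so equals $\beta_j(i,S_i)$.

If it is not identifiable, choose a minimal $i$-set $S$ with $\beta_j(i,S)\ne\beta_j(i,S_i)$ for some $j$. Let $r$ be the residual of the regression of $x_i$ on $S_i\setminus\{i\}$ in that context. Suppose $c\ne i$ is removable in $S$. Then $S\setminus\{c\}$ is an $i$-set by Lemma~\ref{lem:hull}(iii). By minimality, $r$ is uncorrelated with all variables in $S\setminus\{i,c\}$. Two different such nodes $c$ would make $r$ uncorrelated with all of $S\setminus\{i\}$, contrary to the choice of $S$. At least one exists, because $S\ne S_i$. So there is exactly one, and $S=S_{ic}$.

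The check requires at most $p$ of the sets $\overline A$, each found by at most $p$ deletions using Lemma~\ref{lem:test}.
\end{proof}

\section{Algorithm}\label{sec:alg}

\begin{algo}\label{alg}
The input is $\Sigma_1,\dots,\Sigma_k$ and the prior knowledge. Start with $S=[p]$.
\begin{enumerate}[1.]
\item Use Lemma~\ref{lem:test} to choose any node $s$ that is removable in $S$.
\item Set $\omega_{sj}=(\Theta_j^S)_{ss}$ for all $j$. If $J=\emptyset$, set row $s$ of $\Lambda$ to zero. Otherwise, set it to the common nonzero value of the vectors $\beta_j(s,S)$, and set $N_s=J$.
\item Delete $s$ from $S$. If $S$ is nonempty, return to step 1.
\item Output the parameters. Report that $\Lambda$ is identifiable exactly when no edge of the output is reversible.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:alg}
Whatever choices are made, Algorithm~\ref{alg} outputs the adjacency matrix, noise parameters and non-root patterns of an admissible model with the given covariance matrices, and its report is correct. Every such model arises from some run. A run takes $O(kp^3)$ arithmetic operations and $O(p^2)$ membership tests.
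\end{proposition}

\begin{proof}
We maintain the following claim: some admissible model with the given covariance matrices has a causal order that begins with $S$, and has the recorded parameters outside $S$. The last node of $S$ in that order is removable, so step 1 has a choice available. For any choice, Lemma~\ref{lem:sink} and~\eqref{eq:read} give the claim for $S\setminus\{s\}$.

Conditions (R1)--(R4) do not involve the patterns of roots. So step 4 can be carried out, and it is correct by Theorem~\ref{thm:main}. To obtain a given model, follow one of its causal orders backwards.

The initial inversions cost $O(kp^3)$. In each round, testing all nodes costs $O(kp^2)$, as does updating the matrices $\Theta_j^S$ by Schur complements. Step 4 costs $O(p^3+kp^2)$.
\end{proof}

With estimated covariance matrices, the exact test can be replaced by a score. Writing $\beta_j=\beta_j(s,S)$, define
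\[
\alpha(s,S)=\max_{j,\ell}\ \min\{\|\beta_j\|,\ \|\beta_\ell\|,\ \|\beta_j-\beta_\ell\|\}.
\]

\begin{proposition}
Suppose $\Lambda$ is identifiable with no prior knowledge. Compute the scores from consistent estimates of $\Sigma_1,\dots,\Sigma_k$, and repeatedly delete a node of least score. With probability tending to one, the reverse of the deletion order is a causal order.
\end{proposition}

\begin{proof}
By identifiability, the feasible orders are the causal orders of the true DAG. By Lemma~\ref{lem:test}, for feasible $S$ the population score $\alpha(s,S)$ therefore vanishes exactly at the sinks of $S$. The scores are continuous in the covariance matrices, and there are finitely many pairs $(s,S)$. So, in a neighborhood of the true matrices, every step deletes a sink.
\end{proof}

\section{Nonlinear models}\label{sec:nonlinear}

When full distributions are observed, the shift-free case of Theorem~\ref{thm:main} does not need linearity. Let $x_i$ take values in a space with a $\sigma$-finite measure $\mu_i$. Identities between functions are understood almost everywhere for the product measure. A function is \emph{free of} $x_s$ if it equals a function of the other variables.

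A \emph{nonlinear model} consists of a DAG, nonzero patterns $\fb_i$, positive conditional densities $g_i(x_i\mid x_{\pa(i)})$, and positive densities $h_{ij}(x_i)$ for $j\notin N_i$. The density in context $j$ is
\[
q_j=\prod_{i=1}^pg_{ij},\qquad
g_{ij}=\begin{cases}g_i&j\in N_i,\\h_{ij}&j\notin N_i.\end{cases}
\]
As in the linear case, the graph records only dependence that is present: $g_i$ is not free of any parent of $i$. Prior knowledge is a list $\mathcal B_i$ of permitted nonzero patterns for each node. Models are equivalent if they have the same $q_1,\dots,q_k$.

\begin{theorem}\label{thm:nonlinear}
The DAG of an admissible nonlinear model is identifiable if and only if there is no edge $a\to c$ with all of the following properties:
\begin{enumerate}[(a)]
\item it is the only directed path from $a$ to $c$;
\item $\fb_a=\fb_c$, or $a$ is a root whose distribution is the same in all contexts in $N_c$;
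\item $\fb_c\in\mathcal B_a$.
\end{enumerate}
In that case all factors $g_{ij}$ and the patterns of all non-roots are identifiable too.
\end{theorem}

The following cancellation lemma takes the place of the dual basis.

\begin{lemma}\label{lem:cancel}
Let $q=\prod_i\gamma_i$ and $q'=\prod_i\gamma_i'$ be positive densities, where $\gamma_i$ and $\gamma_i'$ are the conditional densities of $x_i$ given $x_1,\dots,x_{i-1}$. Assume that $q/q'$ is free of $x_s$. Assume also that, for each $m>s$ with $\gamma_m\ne\gamma_m'$, at least one of these two factors is free of $x_s$. Then both are free of $x_s$ for each such $m$, and $\gamma_s=\gamma_s'$.
\end{lemma}

\begin{proof}
Put $R_m=\prod_{i\le m}\gamma_i/\gamma_i'$. Integrating $R_{m-1}\gamma_m=R_m\gamma_m'$ over $x_m$ gives
\begin{equation}\label{eq:ratio}
R_{m-1}=\int R_m\gamma_m'\,d\mu_m.
\end{equation}
We show by downward induction that $R_m$ is free of $x_s$ for $m\ge s$. This holds for $m=p$. Suppose it holds for some $m>s$. If $\gamma_m=\gamma_m'$, then $R_{m-1}=R_m$. Otherwise, by the symmetry between $q$ and $q'$, we may assume that $\gamma_m'$ is free of $x_s$. Then $R_{m-1}$ is free of $x_s$ by~\eqref{eq:ratio}, and so is $\gamma_m=R_m\gamma_m'/R_{m-1}$.

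Since $R_s$ is free of $x_s$, equation~\eqref{eq:ratio} for $m=s$ gives $R_{s-1}=R_s$. That is, $\gamma_s=\gamma_s'$.
\end{proof}

\begin{lemma}\label{lem:rigid2}
Let $N\subseteq[k]$ be nonempty. Suppose the conditional density of $x_s$ given all other variables is the same in all contexts in $N$, and $x_s$ is independent of the vector of other variables in every other context. Then, in every nonlinear model with these densities, each child $c$ of $s$ has $N_c=N$, the factor $g_{sj}$ is the same for all $j\in N$, and $s$ is a root or $N_s=N$.
\end{lemma}

\begin{proof}
Number the nodes in a causal order of the model. Then $g_{ij}$ is the conditional density of $x_i$ given its predecessors under $q_j$. For $j\notin N$, independence implies that $g_{sj}$ is a function of $x_s$ alone and that all other factors are free of $x_s$. Hence $N_c\subseteq N$ for each child $c$, and $N_s\subseteq N$ if $s$ is not a root.

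For $j,\ell\in N$, the ratio $q_j/q_\ell$ is free of $x_s$. If $g_{mj}\ne g_{m\ell}$, then $m$ is a target in one of the two contexts, and its factor there is a function of $x_m$ alone. So Lemma~\ref{lem:cancel} applies. It gives $g_{sj}=g_{s\ell}$, and hence $N_s=N$ if $s$ is not a root.

For a child $c$, choose $j\in N_c$. The factor $g_{cj}=g_c$ is not free of $x_s$, so Lemma~\ref{lem:cancel} forces $g_{c\ell}=g_c$ for all $\ell\in N$. Thus $N\subseteq N_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
A causal order determines the factors $g_{ij}$ as conditional densities. These determine the DAG and the patterns of non-roots, as in Lemma~\ref{lem:order}. This gives the last assertion.

We again use two moves. A root move at $a$ replaces $N_a$ by a nonempty set of contexts on which $g_{aj}$ does not vary, and takes that common density as $g_a$. It changes no factor $g_{ij}$. A reversal applies to an edge $a\to c$ that satisfies (a) and has $\fb_a=\fb_c$. It sets
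\[
\tilde g_c=\int g_ag_c\,d\mu_a,\qquad\tilde g_a=g_ag_c/\tilde g_c,
\]
and takes as parents the other variables on which these functions depend. It preserves the product $g_ag_c$, and hence every $q_j$. In a causal order where $a$ and $c$ are consecutive, it exchanges them. So the new graph is a DAG without the edge $a\to c$.

If an edge satisfies (a)--(c), then at most one root move and one reversal give an equivalent admissible model with a different DAG.

Conversely, let $M$ and $M'$ be equivalent and admissible, and let $\pi'$ be a causal order of $M'$. Suppose we have moved $M$ to a model with a causal order that agrees with $\pi'$ after position $m$. Let $S$ be the set of the first $m$ nodes and let $s=\pi'_m$. The marginal densities on $S$ satisfy the hypothesis of Lemma~\ref{lem:rigid2}, with $N$ the set of contexts in which $s$ is not a target in $M'$. After at most one root move, which preserves admissibility, the current model has $N_s=N$. By the same lemma, each next node in $S$ either is not a child of $s$ or has the same pattern as $s$. So we can shift $s$ to position $m$, as in Lemma~\ref{lem:sink}. By induction we reach a model with causal order $\pi'$, which has the same DAG as $M'$.

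If $M$ and $M'$ have different DAGs, this sequence contains a reversal. Only root moves precede the first one, so its edge satisfies (a)--(c) in $M$.
\end{proof}

The proof of Corollary~\ref{cor:log} now applies with marginal distributions in place of variances. Thus an observational context and $\lceil\log_2p\rceil$ perfect interventions with distinct, unknown patterns identify a nonlinear model, among the models whose interventions change the marginal distributions of their targets.

\section{Conclusion}

We have determined exactly when covariance matrices identify a linear model on a DAG under unknown perfect interventions and noise shifts. Any failure is witnessed by one edge, and such an edge can be found from the covariance matrices in polynomial time.

Our results assume an acyclic graph and uncorrelated noise. They do not cover soft interventions that alter edge weights. On the statistical side we have proved only consistency, and we report no experiments. Sample complexity in terms of the distance to a model with a reversible edge is a natural next question.

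\end{document}
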